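# CERTIFYING PERTURB-AND-MAP COUPLINGS: OPTIMAL QUERY EXPONENTS FOR SIMPLE POLYTOPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A perturb-and-MAP sampler adds noise to its input and returns a maximizing vertex of a polytope. Reusing the noise couples its outputs across inputs. We ask how many black-box calls certify this coupling to total variation $\rho$, given the promise that every single-input law is correct. The optimal exponent was known for two Gumbel-max targets, where it is $1$ or $4/3$. We determine it for every simple polytope, every fixed finite set of at least two targets, and every positive continuous noise density with exponential tails. Up to logarithmic factors, which are sometimes necessary, the cost is $\rho^{-(2-1/R)}$. Here $R\ge1$ is the rational value of a finite game between ties at the targets and faces of the polytope. The lower bound holds for all polytopes, and every polytope admits some exponent below $2$. For Gumbel-max and unordered top-$k$ sampling, the exact order is $\rho^{-(3c-2)/(2c-1)}$ when the largest number $c$ of disjoint simultaneous ties is at least two. Connected matroids always cost $O(\rho^{-3/2})$, whereas $n\times n$ matchings, $n\ge4$, have target pairs with exponent at least $2-2/(2n+1)$. The exact exponent for general nonsimple polytopes remains open.

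## 1 INTRODUCTION

Many discrete samplers are optimizers run on a noisy input. Gumbel-max optimizes over a simplex. Other polytopes give samplers for subsets, rankings, spanning trees, and matchings (Papandreou & Yuille, 2011; Mena et al., 2018; Kool et al., 2019; Paulus et al., 2020). Holding the noise fixed while the input varies defines a joint law, on which counterfactual predictions and coordinated samples depend (Oberst & Sontag, 2019; Moulton & Jiang, 2018). No check of one input at a time can verify that law.

Anonymous (2027) showed that known marginals nevertheless help. For two Gumbel-max targets, auxiliary queries lower the cost of certification from $\rho^{-2}$ to $\rho^{-4/3}$, and to $\rho^{-1}$ for exceptional pairs. How much do marginals help for other optimizers, or for more targets? Which property of a sampler sets its exponent?

The answer lies in the faces of the polytope. Several targets can be tied at the same noise vector, and a single query can examine those ties together only through a face parallel to all of them. The exponent measures how large that face must be. In the following summary, marginals are exact, and the polytope, noise law, and targets are fixed.

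- **A general exponent.** For simple polytopes the optimal exponent is $2-1/R$, where $R$ is the value of an explicit finite game. It is the same for all noise laws in our class. For arbitrary polytopes, $2-1/R$ is a lower bound, and some exponent below $2$ is achievable.
- **Gumbel-max with any number of targets.** We find the exact order for every target tuple and characterize when a fixed finite query family attains $\rho^{-1}$. The possible exponents are $1,4/3,7/5,10/7,\dots$. Almost every $m$-tuple on at least $2m$ labels has exponent $(3m-2)/(2m-1)$.
- **Separations between samplers.** Full rankings have exponent $1$. Connected matroids, including spanning trees of 2-connected graphs, stay below $3/2$. Matchings and slightly deformed cubes have target pairs whose exponents tend to $2$ with the dimension.

For simple polytopes with $R>1$, the same game also determines the cost under inexact marginals, up to logarithms.

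**Relation to existing work.** The model and the closest results are those of Anonymous (2027). We adapt three devices from that paper: the stopped change of measure, the branch that repairs all marginals, and the use of a pilot prediction with a fresh audit. Its approximation rests on identities special to two exponential races. We replace it by a multiscale decomposition whose cost is read from flags of faces. We recover its rates for fixed pairs, but not its uniformity over targets or its critical-tolerance bounds.

Expanding a polyhedral indicator along flags by Stokes' formula, at widely separated scales, is known from the Fourier analysis of polytopes (Lev & Liu, 2019). Our selection of scales follows the sparse-grid idea of Smolyak (1963). The matroid argument uses the beta invariant (Crapo, 1967), which also appears when matroid polytopes are written as signed sums of simplices (Ardila et al., 2010). The game, the matching bounds it yields, and the constructions that realize them are the contributions of this paper.

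## 2 MODEL AND THE CERTIFICATION OBJECTIVE

Let $P\subset\mathbb R^d$, $d\ge1$, be a full-dimensional polytope with vertex set $\mathcal V$. For a lower-dimensional polytope, project inputs and noise onto its direction space. Let $G(y)$ be the vertex maximizing $\langle v,y\rangle$, with a fixed tie rule, and let $\mathcal N_v$ be the normal cone at $v$. The polytope is *simple* if every $\mathcal N_v$ has exactly $d$ extreme rays. Simplices, cubes, and the polytopes of full rankings and ordered top-$k$ lists are simple.

The reference sampler is
$$G_\ell=G(\ell+Z),\qquad \ell\in\mathbb R^d,$$
with one noise vector $Z$ per seed. We assume that $Z$ has a positive continuous density with $\gamma(x)\le Ce^{-b|x|}$ for some $b>0$. Every positive log-concave density qualifies, including projections of independent Gumbel or Gaussian noise.

An unknown sampler is a jointly measurable map $X_\ell=F(\ell,U)\in\mathcal V$ of an input and a hidden seed. For a known $\tau\ge0$, it is promised that
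$$\mathrm{TV}(\mathcal L(X_\ell),\mathcal L(G_\ell))\le\tau\quad\text{for every }\ell. \tag{1}$$
We take $\tau=0$ except where a tolerance is mentioned. Fix distinct targets $\ell_1,\dots,\ell_m$ with $m\ge2$. Let $\mathrm{err}(F)$ be the TV distance between the laws of $(X_{\ell_i})_i$ and $(G_{\ell_i})_i$. A certificate outputs $\widehat B\in[0,1]$ and must satisfy
$$\Pr\nolimits_F\{\mathrm{err}(F)\le\widehat B\}\ge1-\delta\ \text{ for every promised }F,\qquad \Pr\nolimits_G\{\widehat B\le\rho\}\ge1-\delta .$$

The verifier sees only vertices. It may open independent seeds, return to earlier ones, randomize, adapt its inputs, and stop at a random time. Our lower bounds count expected opened seeds under the reference. Our upper bounds are deterministic caps on calls under every sampler. We write $\mathcal C$ for the optimal cost in either measure, or in expected reference calls, which lies between them.

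Throughout, $0<\delta\le1/4$ and $\rho$ is sufficiently small. The threshold for $\rho$, constants $C$, and constants hidden in $\lesssim$ and $\asymp$ may depend on $P$, $\gamma$, and the targets. They do not depend on $\rho$, $\delta$, or $\tau$.

## 3 THE EXPONENT AS THE VALUE OF A GAME

### 3.1 Flags and chains

Write $\operatorname{lin}S$ for the direction space of a polyhedron $S$. A *cell* is a full-dimensional set
$$K=\bigcap_{i=1}^m(\mathcal N_{v_i}-\ell_i).$$
Cells correspond to the target outcomes of positive reference probability. They contain no lines, and their facet normals are edge directions of $P$.

A *flag* is a sequence of faces $K=K_0\supset K_1\supset\dots\supset K_d$ of a cell, with $K_j$ of codimension $j$. Put $W_j=(\operatorname{lin}K_j)^\perp$. This $j$-dimensional space records ties. At any $x$ in the relative interior of $K_j$, it equals
$$W(x)=\sum_{i=1}^m\operatorname{lin}\big(\text{the face of $P$ maximizing }\ell_i+x\big).$$

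A *chain* $\mathcal Q$ is a sequence of faces $Q_0\subset\dots\subset Q_d=P$ with $\dim Q_i=i$. Let $r_{\mathcal Q}(W)$ be the least $i$ with $W\subseteq\operatorname{lin}Q_i$. Define
$$R=\max_{\text{flags}}\ \max_{\pi}\ \min_{\mathcal Q}\ \sum_{j=1}^d\pi_j\,\frac{r_{\mathcal Q}(W_j)}{j}, \tag{2}$$
where $\pi$ ranges over probability vectors on $\{1,\dots,d\}$. For each flag this is a matrix game with rational payoffs at least one. Hence $R\ge1$ is rational and computable by finitely many linear programs.

### 3.2 The rate

**Theorem 3.1 (Certification exponent).** *For every polytope, noise law, and target tuple as in Section 2,*
$$\mathcal C\gtrsim\log(1/\delta)\,\rho^{-(2-1/R)}.$$
*If $P$ is simple, then also*
$$\mathcal C\lesssim\log(1/\delta)\,\rho^{-(2-1/R)}\log^C(1/\rho).$$

**Theorem 3.2 (A polynomial gain for every polytope).** *Without assuming simplicity, there is $\alpha>0$, depending on the fixed data, such that $\mathcal C\lesssim\log(1/\delta)\rho^{-2+\alpha}$.*

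### 3.3 Where the exponent comes from

Suppose that $j$ independent ties can occur together, and that the smallest face parallel to all of them has dimension $r$. Alter the noise density by an oscillation of width $w$ in the $j$ tie directions, large enough to move a target probability by $\rho$. This costs $\rho^2/w^j$ in relative entropy. The oscillation can be arranged to move each single-input law by only $\rho w^{r-j}$, and repairing those errors costs the same order. The two costs balance at $w^r=\rho$, giving exponent $2-j/r$. The known $4/3$ is the case $j=2$, $r=3$: two opposite edges of a tetrahedron.

In general the widths may differ along a flag. The vector $\pi$ records their logarithmic ratios, and the chain is the verifier's best response. Appendix A constructs these perturbations.

For the upper bound, Appendix C splits a cell indicator into pieces with one scale for each facet normal of $P$. Each piece is governed by a flag and is reproduced exactly by translates of one normal cone. The game bounds the coefficients needed. Appendix B turns the resulting approximation into a certificate.

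## 4 GUMBEL-MAX, MATROIDS, AND MATCHINGS

Let $P$ be the base polytope of a connected matroid on $n\ge2$ labels, so $d=n-1$. The uniform matroid of rank $k$, with $1\le k<n$, gives unordered top-$k$ sampling. Rank one with Gumbel noise gives Gumbel-max, with logits as inputs.

Edges of $P$ are parallel to vectors $\mathbf e_i-\mathbf e_l$ (Gelfand et al., 1987). Thus each $W(x)$ is spanned by the differences within the blocks of a partition of the labels. The *tie number* of the targets is the largest number of nonsingleton blocks over all $x$.

**Theorem 4.1 (Matroids).** *If the tie number is at most $c$, where $c\ge2$ is an integer, then*
$$\mathcal C\lesssim\log(1/\delta)\,\rho^{-(3c-2)/(2c-1)}. \tag{3}$$
*If the matroid is uniform and the tie number equals $c$, then $R=(2c-1)/c$ and (3) is the exact order.*

These polytopes need not be simple, and the bound has no logarithmic loss.

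**Theorem 4.2 (Gumbel-max classification).** *For full-support Gumbel-max targets, the tie number is the largest $c$ with the following property. There are $c$ targets and $2c$ labels such that, among all ways of dividing these labels into two per target, exactly one maximizes the total logit. In particular, $c=\min\{m,\lfloor n/2\rfloor\}$ for almost every target tuple.*

*If $c=1$, then $\mathcal C\asymp\log(1/\delta)/\rho$, and a fixed finite query family attains this order. If $c\ge2$, the order is (3), while every fixed finite family requires $\Omega(\log(1/\delta)\rho^{-2})$ seeds, with constants depending on the family.*

The criterion is a two-to-one analogue of tropical rank (Develin et al., 2005). For two targets $p,q$ on $n\ge4$ labels, $c=2$ means that the second smallest ratio $q_i/p_i$ is strictly below the second largest. This is the condition of Anonymous (2027).

**Proposition 4.3 (Range of the exponent).**

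1. *If $P$ is a zonotope, then $R=1$ for all targets. In particular, cubes and full rankings have exponent $1$.*
2. *For $d\ge2$, always $R\le d/2$. For $d\ge3$, every sufficiently small deformation of the cube with facet normals in general position has a target pair with exponent $2-2/d$.*
3. *For $n\ge4$, the polytope of $n\times n$ permutation matrices has a target pair with $\mathcal C\gtrsim\log(1/\delta)\rho^{-2+2/(2n+1)}$.*

**Proposition 4.4 (Logarithms can be necessary).** *Let $\ell_1,\ell_2$ be four-label Gumbel-max targets with tie number two. Take the product of two independent copies of this sampler, with targets $(\ell_1,\ell_1)$ and $(\ell_2,\ell_2)$. Its polytope is simple and $R=3/2$, but*
$$\mathcal C\gtrsim\log(1/\delta)\,\rho^{-4/3}\log^{1/3}(1/\rho).$$

Appendix D completes the proofs for this section.

## 5 MARGINAL UNCERTAINTY

**Theorem 5.1 (Known tolerance).** *Suppose $R>1$ and (1) holds with a known $\tau\in[0,1]$. Put*
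$$\Phi=\min\Big\{\rho^{-2},\ \max\big\{\rho^{-(2-1/R)},\ \rho^{-2}(\tau/\rho)^{1/(R-1)}\big\}\Big\}.$$
*For every polytope, $\mathcal C\gtrsim\log(1/\delta)\Phi$. For simple polytopes this is attained up to a factor $\log^C(1/\rho)$. For uniform matroids with tie number at least two, it is attained up to a constant.*

At $R=3/2$, the middle regime is the rate $\tau^2\rho^{-4}$ found for Gumbel pairs by Anonymous (2027).

## 6 DISCUSSION

For simple polytopes, the value of a marginal promise depends on which ties can be examined together. It does not depend on having softmax marginals or independent noise coordinates. The exponent is also sensitive to exact parallelism: an arbitrarily small deformation of a cube can raise it from $1$ to $2-2/d$.

Two questions remain. We do not know whether (2) gives the exponent for every nonsimple polytope, nor the optimal logarithmic factor for every simple one. All our results fix the dimension and count oracle calls with real-valued inputs. They do not bound the verifier's computation.

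## A LOWER BOUNDS

### A.1 Widths along a flag

Fix a flag and widths $0<w_1\le\dots\le w_d\le w_{d+1}=1$. For a nonzero vector $a$, let $j(a)$ be the least $j$ with $a\not\perp W_j$, and put $w(a)=w_{j(a)}$. For a finite set $B$ of nonzero vectors, let $r_B(W)$ count those not orthogonal to $W$. Telescoping gives
$$\prod_{j=1}^dw_j=\prod_{j=1}^d\Big(\frac{w_j}{w_{j+1}}\Big)^j,\qquad \prod_{a\in B}w(a)=\prod_{j=1}^d\Big(\frac{w_j}{w_{j+1}}\Big)^{r_B(W_j)}. \tag{4}$$

Write $\partial_B=\prod_{a\in B}\partial_a$, and let $\boldsymbol\delta_x$ be the point mass at $x$. If $B$ is a basis, a linear change of variables gives the distributional identity
$$\partial_B\mathbf 1_{\operatorname{cone}B}=|\det B|\,\boldsymbol\delta_0. \tag{5}$$

### A.2 A perturbation that single queries barely see

**Lemma A.1.** *There is a cell $K$ such that, for every $T\ge1$, there is a smooth function $H_T$ with the following properties. Its support lies in a fixed compact set and has volume $\lesssim1/T$, and*
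$$\|H_T\|_\infty\lesssim1,\qquad\int H_T=0,\qquad\int_KH_T\gtrsim\frac1T,\qquad\sup_{\ell,v}\Big|\int_{\mathcal N_v-\ell}H_T\Big|\lesssim T^{-R}.$$

*Proof.* Take a flag and a vector $\pi$ attaining (2). Choose orthonormal coordinates with origin $K_d$ such that the first $j$ axes span $W_j$ and $x_j\ge0$ on $K_{j-1}$. For a small constant $\epsilon>0$, set
$$w_j/w_{j+1}=\epsilon T^{-\pi_j/j}.$$
By (4), $\prod_jw_j=\epsilon^{d(d+1)/2}/T$.

Let $\varphi\ge0$ be smooth, supported in $[-1,1]$, and equal to $e^t$ near $t=0$. Let $\mathcal A$ be the set of unit outer facet normals of $P$. Define
$$\Psi(x)=\prod_j\varphi(x_j/w_j),\qquad H_T=\prod_{a\in\mathcal A}\big(w(a)\partial_a\big)\Psi .$$
The first nonzero coordinate of $a$ has index $j(a)$. In the variables $y_j=x_j/w_j$, therefore,
$$w(a)\partial_a=a_{j(a)}\partial_{y_{j(a)}}+O(\epsilon), \tag{6}$$
where the error has constant coefficients and is uniform in $T$. Every partial product of these operators applied to $\Psi$ is thus bounded. The support claim is clear, and $H_T$ has integral zero because it is a derivative.

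*The target integral.* Consider a facet inequality $\langle u,x\rangle\ge0$ of $K$ through the origin, and let $j$ be the index of the last nonzero coordinate of $u$. Restricting to $K_{j-1}$ shows $u_j>0$. After rescaling, the inequality reads $y_j+O(\epsilon)\ge0$ on $[-1,1]^d$. Every index $j$ occurs, because normals of facets containing $K_j$ span $W_j$. Facets not through the origin miss the support for small $\epsilon$.

Hence the rescaled cell converges to the positive orthant on $[-1,1]^d$. With $n_j=\#\{a\in\mathcal A:j(a)=j\}$, equation (6) gives
$$\frac{\int_KH_T}{\prod_jw_j}\longrightarrow\prod_{a\in\mathcal A}a_{j(a)}\prod_j\int_0^\infty\varphi^{(n_j)}(t)\,dt\qquad(\epsilon\to0),$$
uniformly in $T$. Each integral on the right is $-1$ if $n_j\ge1$ and positive otherwise. Fix $\epsilon$ small, and change the sign of $H_T$ if needed.

*The single-input integrals.* Order $\mathcal A$ by nondecreasing $j(a)$. Take the pulling triangulation of $\mathcal N_v$: join its first ray to each facet not containing that ray, and triangulate those facets recursively. Each resulting cone has a basis $B=\{a^0,\dots,a^{d-1}\}$, where $a^i$ is the first ray of the normal cone of $Q_i$ for some chain $\mathcal Q$.

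By the ordering, $a^i\perp W_j$ exactly when all rays of that normal cone are orthogonal to $W_j$. This happens exactly when $W_j\subseteq\operatorname{lin}Q_i$. Thus $r_B(W_j)=r_{\mathcal Q}(W_j)$ for every $j$.

Integrate $H_T$ over a translate of $\operatorname{cone}B$. By (5), the derivatives $\partial_B$ disappear and the remaining factors are evaluated at the apex. They are bounded by (6). The integral therefore has magnitude at most a constant times
$$\prod_{a\in B}w(a)\le T^{-\sum_j\pi_jr_{\mathcal Q}(W_j)/j}\le T^{-R}.$$
Summing over the triangulation finishes the proof. $\square$

### A.3 Repair and change of measure

We use the following fact (Anonymous, 2027, Lemma B.2). Suppose the reference and a promised sampler with error greater than $\rho$ use one response map with two seed laws. If the relative entropy of the reference seed law with respect to the other is $d_*$, every certificate opens $\gtrsim\log(1/\delta)/d_*$ seeds in reference expectation. The proof reveals each seed when it is opened and applies the chain rule and data processing. It uses no property of Gumbel noise.

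**Lemma A.2.** *Fix a compact set $\Omega$. Let $\eta$ be supported in $\Omega$, with $\int\eta=0$, $|\eta|\le\gamma/2$, and $\int_K\eta\ge3\rho$ for some cell $K$. Put*
$$\Delta=\sup_{\ell,v}\Big|\int_{\mathcal N_v-\ell}\eta\Big|,\qquad a_*=\min_{x\in\Omega,\,v}\Pr\{Z\in x+\mathcal N_v\}>0 .$$
*If $\Delta\le a_*\rho$, then $\mathcal C\gtrsim\log(1/\delta)/(\|\eta\|_2^2+\Delta)$, even with exact marginals. If $|\mathcal V|\Delta\le\tau$, then $\mathcal C\gtrsim\log(1/\delta)/\|\eta\|_2^2$ under tolerance $\tau$.*

*Proof.* Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, we have $\mathrm{KL}(\gamma\,\|\,\gamma+\eta)\lesssim\|\eta\|_2^2$. The optimizer with noise density $\gamma+\eta$ proves the second assertion, and also the first if $\Delta=0$.

Otherwise let $p_\ell$ be the reference law at $\ell$, and let $\Delta_\ell(v)=\int_{\mathcal N_v-\ell}\eta$. If $\Delta_\ell(v)\ne0$, then $\mathcal N_v-\ell$ contains a point $x\in\Omega$. It then contains $x+\mathcal N_v$, so $p_\ell(v)\ge a_*$. With $\lambda=\Delta/a_*\le\rho$, it follows that
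$$p'_\ell=p_\ell-\frac{1-\lambda}{\lambda}\Delta_\ell$$
is a probability vector for every $\ell$.

On each seed, with probability $1-\lambda$, run the optimizer with noise density $\gamma+\eta$. Otherwise answer every input from $p'_\ell$ by inverse-CDF sampling with one uniform variable. All marginals are exact, and the target error is at least $3\rho-\lambda>\rho$. The reference uses the same response map, with noise density $\gamma$ and the first branch always selected. Hence
$$d_*=-\log(1-\lambda)+\mathrm{KL}(\gamma\,\|\,\gamma+\eta)\lesssim\Delta+\|\eta\|_2^2.\qquad\square$$

For Gumbel-max, this argument and Lemma A.1 also cover queries with zero weights. Their winner indicators are almost-everywhere limits of full-support ones, and the winning region of $v$ is still closed under adding $\mathcal N_v$.

*Lower bounds in Theorems 3.1 and 5.1.* Suppose $R>1$. Take $\eta=C\rho TH_T$, with $C$ large enough that $\int_K\eta\ge3\rho$. Then
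$$\|\eta\|_\infty\lesssim\rho T,\qquad\|\eta\|_2^2\lesssim\rho^2T,\qquad\Delta\lesssim\rho T^{1-R}.$$
At $T=\rho^{-1/R}$, the hypotheses of Lemma A.2 hold for small $\rho$. Both costs are $\lesssim\rho^{2-1/R}$, which proves the bound in Theorem 3.1.

For tolerance, write $\Phi=1/(\rho^2T_*)$, where
$$T_*=\max\big\{1,\min\{\rho^{-1/R},(\rho/\tau)^{1/(R-1)}\}\big\}. \tag{7}$$
If the inner minimum is $\rho^{-1/R}$, the exact-marginal bound suffices. Otherwise take $T$ to be a large constant multiple of $T_*$. Then $|\mathcal V|\Delta\le\tau$ and $\rho T\to0$, so the second assertion of Lemma A.2 applies.

It remains to treat $R=1$. Every vertex has positive probability at every target, so the target marginals have a coupling $g'$ other than the reference coupling $g$. With probability $\lambda=2\rho/\mathrm{TV}(g,g')$, replace the target answers by a draw from $g'$. The marginals remain exact, the error is $2\rho$, and $d_*=-\log(1-\lambda)\lesssim\rho$. Thus $\mathcal C\gtrsim\log(1/\delta)/\rho$ for every value of $R$. $\square$

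## B FROM APPROXIMATION TO A CERTIFICATE

Fix a cell $K$ with outcome $(v_i)_i$. Let $f(x)=\prod_i\mathbf 1\{G(\ell_i+x)=v_i\}$, which equals $\mathbf 1_K$ off the boundary of $K$. A *probe statistic* is a function
$$\Lambda(x)=\int\mathbf 1\{G(\ell+x)=v\}\,\nu(dv,d\ell),$$
where $\nu$ is a finite signed measure. Its *mass* is the total variation norm $\|\nu\|$. Put $E=f-\Lambda$, and let $\operatorname{osc}_kE(x)$ be the oscillation of $E$ on the open ball of radius $2^{-k}$ about $x$. We say that $\Lambda$ has *parameters* $(M,V,\Gamma)$, with $M\ge1$, if
$$\|\nu\|\le M,\qquad\mathbb E\big[|E(Z)|+E(Z)^2\big]\le V,\qquad\sum_{k\ge0}\mathbb E\min\{1,\operatorname{osc}_kE(Z)\}\le\Gamma .$$

The tail bound on $\gamma$ gives every slab of width $t$ probability $\lesssim t$, uniformly in its position. Each indicator in $f$ or $\Lambda$ jumps only on boundedly many hyperplanes. Hence
$$\mathbb E\operatorname{osc}_kE(Z)\lesssim M2^{-k}, \tag{8}$$
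and one may always take $\Gamma\lesssim\log(1+M)$.

**Proposition B.1.** *Suppose each of the $J$ cells has a probe statistic with parameters $(M,V,\Gamma)$, and $M\tau\le\rho/(4J)$. Then*
$$\mathcal C\lesssim\log(1/\delta)(1+\Gamma)\Big(\frac V{\rho^2}+\frac M\rho\Big).$$

*Proof.* **Decoding a seed.** Fix a point $y_v$ in the interior of each $\mathcal N_v$. For $A=1,2,4,\dots$, query every $Ay_v$, and stop when each answer is the corresponding $v$. Under the reference this occurs with $A\lesssim1+|Z|$. It implies $Z\in A\bigcap_v(\mathcal N_v-y_v)$. The intersection is bounded, since its recession cone is $\bigcap_v\mathcal N_v=\{0\}$. We thus obtain a bound $|Z|\le CA$.

Next fix $d$ edges $[u_i,u_i']$ with independent directions $b_i=u_i-u_i'$, and vectors $z_i$ exposing them. Query $A'z_i-tb_i/|b_i|^2$, with $A'$ large in terms of $A$ and $t$. Under the reference, the answer is $u_i$ exactly when $\langle b_i,Z\rangle>t$, apart from null ties. Use these queries to bisect all $d$ coordinates, reading every other answer as the opposite inequality.

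For any sampler, the nested closed boxes shrink to a point $\widehat Z$. Set $\widehat Z=0$ if the first stage never stops. Then $\widehat Z$ is a measurable function of the seed alone. Under the reference $\widehat Z=Z$ almost surely, and diameter below $2^{-k}$ is reached in $O(\log(2+|Z|)+k)$ calls.

**One row.** Fix a cell and open a new seed. Independently draw $(v,\ell)$ from $|\nu|/\|\nu\|$, omitting this draw if $\nu=0$, and draw $\xi$ uniformly from $[0,1]$. Query $\ell$ and the targets. Let $I$ be the event that one of these answers differs from the prediction of the optimizer with noise $\widehat Z$. Put
$$Y=\lfloor E(\widehat Z)+\xi\rfloor .$$

Run the decoder only until the predictions and $\lfloor E(\cdot)+\xi\rfloor$ are constant on the current box. This determines $I$ and $Y$. Under the reference, refinement beyond diameter $2^{-k}$ has probability
$$\lesssim2^{-k}+\mathbb E\min\{1,\operatorname{osc}_kE(Z)\}.$$
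A row therefore uses at most $C_0(1+\Gamma)$ expected reference calls, for a constant $C_0$.

For every sampler, $\mathbb E_FY=\mathbb E_FE(\widehat Z)$ and $|Y|\le M+2$. Random rounding of a number $t$ has variance at most $|t|$, so $\mathbb E_GY^2\le V$.

Let $p_F$ and $p_G$ be the probabilities of the cell's target outcome. Then $|p_F-\mathbb E_Ff(\widehat Z)|\le\Pr_F(I)$. Since the audit input is independent of the seed, the promise (1) gives
$$|\mathbb E_F\Lambda(\widehat Z)-\mathbb E\Lambda(Z)|\le M\Pr\nolimits_F(I)+M\tau .$$
Using $f=\Lambda+E$, we obtain
$$|p_F-p_G|\le(M+1)\Pr\nolimits_F(I)+M\tau+|\mathbb E_FY-\mathbb E_GY|. \tag{9}$$

**The test.** Put $\epsilon=\rho/(4J)$, $N=\lceil C(V/\epsilon^2+M/\epsilon)\rceil$, and $V'=V+(M+2)^2/N$. For large $C$, the ratio $V'/(N\epsilon^2)$ is as small as desired. A batch of $N$ rows fails immediately if it would exceed $20NC_0(1+\Gamma)$ calls. Otherwise it passes when $I$ never occurs and the sample means satisfy
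$$|\overline Y-\mathbb E_GY|\le\epsilon,\qquad\overline{Y^2}\le20V'.$$
By Markov's and Chebyshev's inequalities, the reference passes with probability at least $3/4$.

Suppose $\mathrm{err}(F)>\rho$. The TV distance is the sum of $(p_G-p_F)_+$ over cells, so some cell has $|p_F-p_G|>4\epsilon$. By (9), one of the following cases holds for that cell.

- $\Pr_F(I)>\epsilon/(M+1)$. The probability of seeing no mismatch is at most $1/4$.
- $\mathbb E_FY^2>40V'$. Since $\operatorname{Var}_F(Y^2)\le(M+2)^2\mathbb E_FY^2$, Chebyshev's inequality bounds the probability of $\overline{Y^2}\le20V'$ by $1/10$.
- $\mathbb E_FY^2\le40V'$ and $|\mathbb E_FY-\mathbb E_GY|>2\epsilon$. The mean test passes with probability at most $40V'/(N\epsilon^2)\le1/4$.

These bounds concern the variables $I,Y$ defined by the unlimited decoder. The call cap can only reduce the passing probability.

Run $O(\log(J/\delta))$ batches per cell. Report $\rho$ if a majority pass for every cell, and report $1$ otherwise. Hoeffding's inequality gives both certificate requirements. $\square$

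## C APPROXIMATION BY PROBE STATISTICS

### C.1 A decomposition governed by flags

Call a basis $B$ *observable* if some function $u:\mathcal V\to\mathbb R$ satisfies $\partial_B(u\circ G)=\boldsymbol\delta_0$. In that case every smooth compactly supported $\psi$ satisfies
$$\psi=(u\circ G)*\partial_B\psi. \tag{10}$$
Thus $\psi$ is a probe statistic of mass $\lesssim\|\partial_B\psi\|_1$. By (5), the facet normals at any vertex of a simple polytope form an observable basis.

Let $\mathcal A$ be a finite spanning set of nonzero vectors. For $\phi\in C_c^\infty(\mathbb R)$, define
$$S^\phi_{a,h}\psi(x)=\int\psi(x-tha)\phi(t)\,dt,\qquad\text{so that}\qquad h\partial_aS^\phi_{a,h}=S^{\phi'}_{a,h}.$$
These operators commute. Each is convolution with a measure of bounded mass, supported within $O(h)$ of the origin.

Fix $\kappa\in C_c^\infty(\mathbb R)$ with integral one and vanishing moments of orders $1,\dots,d$. Put
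$$D_{a,1}=S^\kappa_{a,1},\qquad D_{a,h}=S^\kappa_{a,h}-S^\kappa_{a,2h}\quad(h=\tfrac12,\tfrac14,\dots).$$
For $h<1$, the kernel $\kappa(t)-\kappa(t/2)/2$ is the $d$-th derivative of a function in $C_c^\infty$. We may therefore extract up to $d$ factors $h\partial_a$ from $D_{a,h}$, or from $h\partial_aD_{a,h}$, and leave an operator of the form $S^\phi_{a,h}$.

Let $\chi$ be any translate of a fixed smooth bump with values in $[0,1]$. For a vector $\mathbf h=(h_a)_{a\in\mathcal A}$ of dyadic scales, put
$$f_{\mathbf h}=\prod_{a\in\mathcal A}D_{a,h_a}(\chi\mathbf 1_K).$$
Each piece is smooth and supported within a fixed distance of $\operatorname{supp}\chi$. The sum over all $\mathbf h$ with $\min_ah_a\ge2^{-k}$ telescopes. It converges to $\chi\mathbf 1_K$ off $\partial K$ as $k\to\infty$.

For a face $S$ of $K$, let $h(S)$ be the least $h_a$ with $a\in\mathcal A\cap\operatorname{lin}S$, or $1$ if there is none. Each flag of $K$ has nondecreasing widths $w_j=h(K_{j-1})$. Choose a flag maximizing their product, and write
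$$\sigma=\sigma(\mathbf h)=\prod_{j=1}^dw_j .$$
Since $w_1=\min_ah_a$ and $a\in\operatorname{lin}K_{j(a)-1}$, we have
$$(\min_ah_a)^d\le\sigma\le\min_ah_a,\qquad h_a\ge w(a). \tag{11}$$
Finally, let $\theta(x)$ be the minimum of $1$ and the distance from $x$ to the facet hyperplanes of $K$.

**Lemma C.1.** *Uniformly in $\mathbf h$ and the translate $\chi$, and for every basis $B\subseteq\mathcal A$,*
$$\|f_{\mathbf h}\|_1\lesssim\sigma,\qquad\|f_{\mathbf h}\|_2\lesssim\sigma^{1/2},\qquad\|\partial_Bf_{\mathbf h}\|_1\lesssim\frac{\sigma}{\prod_{a\in B}h_a},\qquad|f_{\mathbf h}(x)|\lesssim\frac{\sigma^{1/d}}{\theta(x)}.$$

*Proof.* Let $\mu_S$ be Lebesgue measure on a face $S$. For $a\in\operatorname{lin}S$, the divergence theorem gives
$$\partial_a(\psi\mu_S)=(\partial_a\psi)\mu_S+\sum_{S'}c_{a,S,S'}\,\psi\mu_{S'}, \tag{12}$$
where $S'$ ranges over the facets of $S$ and the coefficients are constants.

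Start from $\chi\mu_K$ and perform $d$ rounds. In each round, consider every current term and its face $S$. If $h(S)<1$, choose $a$ attaining $h(S)$, extract $h_a\partial_a$ from the operator in direction $a$, and apply (12). If $h(S)=1$, leave the term unchanged.

Boundedly many terms result. Each has mass $\lesssim\prod_{i=0}^{d-1}h(S_i)$, where $K=S_0\supseteq S_1\supseteq\cdots$ and $S_i$ has codimension at most $i$. Extend these faces to a flag. Then $K_i\subseteq S_i$, so $h(S_i)\le h(K_i)$. The product is at most $\sigma$, proving the first bound.

The second bound follows from $\|f_{\mathbf h}\|_\infty\lesssim1$. For the third, apply the same rounds to $(\prod_{a\in B}h_a)\partial_Bf_{\mathbf h}$, which differs only in having differentiated kernels.

The last bound is immediate if all scales equal one. Otherwise perform one round, gaining the factor $\min_ah_a\le\sigma^{1/d}$. The term on $K$ is bounded. For a term on a facet, let $h'$ be the largest scale among directions transverse to that facet. Convolution in this direction gives a function bounded by $C/h'$, and the other convolutions preserve that order. The result vanishes farther than $Ch'$ from the facet hyperplane. It is therefore at most $C/\theta(x)$. $\square$

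### C.2 Simple polytopes

Let $\mathcal A$ be the set of unit outer facet normals. Fix $\mathbf h$ and its flag, and put $t_j=\log_2(w_{j+1}/w_j)$. If $\sigma<1$, apply (2) with $\pi_j$ proportional to $jt_j$. It gives a chain with
$$\sum_jt_jr_{\mathcal Q}(W_j)\le R\log_2(1/\sigma).$$
For $\sigma=1$, any chain satisfies this inequality.

Let $B$ be the observable basis at $Q_0$. Of its vectors, $d-i$ are orthogonal to $\operatorname{lin}Q_i$, so $r_B(W_j)\le r_{\mathcal Q}(W_j)$. Equations (4) and (11) now give $\prod_{a\in B}h_a\ge\sigma^R$. By (10) and Lemma C.1,
$$f_{\mathbf h}\text{ is a probe statistic of mass }\lesssim\sigma^{1-R}. \tag{13}$$

For $T\ge1$, retain the pieces with $\sigma\ge1/T$. By (11), at most $(k+1)^{|\mathcal A|}$ pieces have $\sigma=2^{-k}$. Summing, the retained statistic and its residual $E_\chi$ satisfy
$$\text{mass}\lesssim T^{R-1},\qquad\|E_\chi\|_1\lesssim T^{-1},\qquad\|E_\chi\|_2\lesssim T^{-1/2}, \tag{14}$$
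each up to a fixed power of $\log(2T)$.

To remove the cutoff, take a smooth partition of unity by translates $\chi_z$, $z\in\mathbb Z^d$. On $\chi_z$ use resolution
$$T_z=Te^{-b|z|/2}.$$
If $T_z<1$, use the zero statistic; the residual bounds in (14) then hold trivially. Only $O(\log^d(2T))$ statistics are nonzero. The density is $\lesssim e^{-b|z|}$ on the support of the $z$-th residual. Up to logarithms, the total residual consequently satisfies
$$\mathbb E|E(Z)|\lesssim\sum_z\frac{e^{-b|z|}}{T_z}\lesssim\frac1T,\qquad\big(\mathbb EE(Z)^2\big)^{1/2}\lesssim\sum_z\frac{e^{-b|z|/2}}{T_z^{1/2}}\lesssim T^{-1/2}.$$
We have obtained parameters
$$M\lesssim T^{R-1}\log^C(2T),\qquad V\lesssim T^{-1}\log^C(2T),\qquad\Gamma\lesssim\log(2T).$$
Proposition B.1 with $T=\rho^{-1/R}$ proves the upper bound in Theorem 3.1.

For Theorem 5.1, take $T=T_*/\log^{C'}(1/\rho)$, with $T_*$ from (7) and $C'$ large. If $T\ge1$, then $M\tau\le\rho/(4J)$ and $T^R\le1/\rho$. Proposition B.1 gives the claimed bound. If $T<1$, direct estimation of the finite target law costs $O(\log(1/\delta)\rho^{-2})$, which is also within the bound. $\square$

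### C.3 Matroids, without logarithms

Let $a_l$ be the projection of $\mathbf e_l$ onto the sum-zero space. Take $\mathcal A=\{a_1,\dots,a_n\}$, and abbreviate $h_{a_l}$ to $h_l$.

*Each basis $B_i=\mathcal A\setminus\{a_i\}$ is observable.* For $y$ with distinct coordinates, put $S=\{l:y_l>y_i\}$. By the greedy algorithm, the indicator that $i$ belongs to the optimal base is $\operatorname{rk}(S\cup\{i\})-\operatorname{rk}(S)$. It is constant on each orthant in the coordinates $y_l-y_i$, which are dual to $B_i$. Its derivative $\partial_{B_i}$ is therefore a nonzero Jacobian times
$$\sum_{S\subseteq[n]}(-1)^{n-|S|}\operatorname{rk}(S)\,\boldsymbol\delta_0 .$$
Up to sign, the coefficient is the beta invariant. It is nonzero for every connected matroid on at least two elements (Crapo, 1967).

Fix $\mathbf h$ and its flag, with the nonnegative integers $t_j$ as above. Let $c_j$ count the nonsingleton blocks of $W_j$, so $c_j\le\min\{j,c\}$. These blocks contain $j+c_j$ labels, and hence $r_{\mathcal A}(W_j)=j+c_j$. Use the basis $B_i$ for a label with $h_i=w_1$. By (4), the mass of $f_{\mathbf h}$ is at most a constant times
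$$\frac{\sigma w_1}{\prod_lh_l}=2^{\sum_jt_j(c_j-1)}\prod_l\frac{w(a_l)}{h_l}.$$

Put $s=(c-1)/c$. Then $sj-(c_j-1)$ is nonnegative for $j=c$, and is at least $1/c$ for $j\ne c$. The mass is thus $\lesssim\sigma^{-s}2^{-q/c}$, where
$$q=\sum_{j\ne c}t_j+\sum_l\log_2\frac{h_l}{w(a_l)} .$$
All summands of $q$ are nonnegative integers. Together with the flag and $\sigma$, they determine $\mathbf h$. So at most $C(q+1)^{2n}$ pieces have a given pair $(\sigma,q)$.

Retain a piece when $\sigma\ge T^{-1}2^{-q/(2c)}$. Summing first over dyadic $\sigma$, the retained mass is at most a constant times
$$\sum_{q\ge0}(q+1)^{2n}2^{-q/c}\big(T2^{q/(2c)}\big)^s\lesssim T^s .$$
For each fixed $\beta>0$, the discarded pieces satisfy
$$\sum\sigma^\beta\lesssim T^{-\beta}\sum_{q\ge0}(q+1)^{2n}2^{-\beta q/(2c)}\lesssim T^{-\beta}.$$
Apply this with $\beta=1,1/2,1/d$ in Lemma C.1. Use the same partition of unity as before, noting that $\sum_zT_z^s\lesssim T^s$. This gives
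$$M\lesssim T^s,\qquad V\lesssim T^{-1},\qquad|E(x)|\lesssim\frac{T^{-1/d}e^{b|x|/(2d)}}{\theta(x)} .$$

It remains to bound $\Gamma$. The event $\theta(Z)\le2^{1-k}$ has probability $\lesssim2^{-k}$. Outside it, use the pointwise bound and $\min\{1,t\}\le\sqrt t$. Since $\mathbb E[e^{b|Z|/(4d)}\theta(Z)^{-1/2}]$ is finite,
$$\mathbb E\min\{1,\operatorname{osc}_kE(Z)\}\lesssim2^{-k}+T^{-1/(2d)}.$$
Use this for $k\le\log_2(1+M)$, and (8) for larger $k$. The sum is bounded, so $\Gamma\lesssim1$.

Proposition B.1 with $T=\rho^{-1/(1+s)}$ proves (3). For uniform matroids, $R=1+s$ by Section D.1. The tolerance argument of Section C.2 then applies with $T=T_*/C'$ for a large constant $C'$, without logarithms. $\square$

### C.4 Arbitrary polytopes

*Proof of Theorem 3.2.* Let $\mathcal A_v$ contain one generator of each extreme ray of a normal cone $\mathcal N_v$. Triangulate this cone using its rays. By (5),
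$$\partial_{\mathcal A_v}\mathbf 1_{\mathcal N_v}=p(\partial)\boldsymbol\delta_0,\qquad p(\xi)=\sum_B|\det B|\prod_{a\in\mathcal A_v\setminus B}\langle a,\xi\rangle .$$
The polynomial $p$ is homogeneous. It is nonzero, being positive where all $\langle a,\xi\rangle>0$. Hence $|p|^{-2\beta}$ is locally integrable for some $\beta\in(0,1]$.

For $T\ge2$, restrict $\mathbf 1_K$ to the ball of radius $T$ and mollify at scale $1/T$. The result $\psi$ satisfies $\mathbb E(f(Z)-\psi(Z))^2\lesssim1/T$. Each of its Schwartz seminorms grows at most polynomially in $T$. For $0<\epsilon<1$, define a real Schwartz function $\zeta$ by regularized division:
$$\widehat\zeta(\xi)=\widehat\psi(\xi)\,\frac{\overline{p(i\xi)}}{p(\xi)^2+\epsilon}.$$
Then $\Lambda=p(\partial)\zeta=\mathbf 1_{\mathcal N_v}*\partial_{\mathcal A_v}\zeta$ is a probe statistic. Differentiating the multiplier shows that its mass is at most $(T/\epsilon)^C$. Plancherel's theorem gives
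$$\|\psi-\Lambda\|_2^2\lesssim\int|\widehat\psi|^2\Big(\frac{\epsilon}{p^2+\epsilon}\Big)^2\le\epsilon^\beta\int|\widehat\psi|^2|p|^{-2\beta}\le\epsilon^\beta T^C .$$

Choose $\epsilon$ to be a sufficiently large power of $1/T$. We obtain $V\lesssim T^{-1/2}$ and $M\le T^{C_1}$ for a constant $C_1$. With $T=\rho^{-1/(2C_1)}$, Proposition B.1 gives
$$\mathcal C\lesssim\log(1/\delta)\log(1/\rho)\big(\rho^{-2+1/(4C_1)}+\rho^{-3/2}\big).\qquad\square$$

## D EVALUATING THE GAME

### D.1 Uniform matroids

Take a face of a cell whose tie partition has $c$ nonsingleton blocks. Its normal cone is pointed and is generated by vectors $\mathbf e_i-\mathbf e_l$ within those blocks. It is therefore a direct sum of $c$ nonzero pointed cones. One extreme ray from each summand generates a face of this normal cone. Thus some flag has $W_c$ spanned by the differences of $c$ disjoint pairs.

For a uniform matroid, the direction space of a face consists of all sum-zero vectors supported on some set of labels. To contain $W_c$, that set needs at least $2c$ labels. So $r_{\mathcal Q}(W_c)\ge2c-1$ for every chain, and $R\ge(2c-1)/c$. Theorem 3.1 gives the matching lower bound in Theorem 4.1. Comparing it with (3) also shows $R=(2c-1)/c$ for $c\ge2$. $\square$

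### D.2 Proof of Theorem 4.2

*The assignment criterion.* If the tie number is $c$, Section D.1 gives a point $x$ whose nonsingleton blocks are exactly $c$ pairs. Each pair is the set of maximizing labels of $\ell_i+x$ for a different target. Assigning these pairs to their targets is uniquely optimal for the shifted logits. The shift adds the same amount to every assignment, so it is uniquely optimal for the original logits.

Conversely, suppose a two-to-one assignment is uniquely optimal. Its transportation linear program has integral vertices, so this assignment is its unique solution. Strict complementarity gives label prices $-x_l$ at which each chosen target is maximized exactly by its assigned pair. Give the unused labels very negative values of $x_l$. Then add a small generic constant to each pair and to each unused label. The $c$ chosen ties persist, and no tie joins different pairs or involves an unused label. The tie number is therefore at least $c$.

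For almost every target tuple, distinct assignments have distinct totals. This gives $c=\min\{m,\lfloor n/2\rfloor\}$.

*Exact reconstruction when $c=1$.* Put $\mathcal D=\prod_{l=1}^n\partial_{a_l}$. On a face of $K$ of positive dimension, the tie partition has at most one nonsingleton block, and that block omits some label $l$. Near the relative interior of this face, $\mathbf 1_K$ is invariant in direction $a_l$. Hence $\mathcal D\mathbf 1_K$ is supported on the vertices of $K$.

Near a vertex $x$, the set $K$ is a cone. Thus $\mathcal D\mathbf 1_K$ is homogeneous there of degree $-n=-d-1$, and is a linear combination of first derivatives of $\boldsymbol\delta_x$. By Section C.3, applying $\mathcal D$ to the indicator that label $i$ wins at input $-x$ gives a nonzero multiple of $\partial_{a_i}\boldsymbol\delta_x$. The vectors $a_i$ span the space. So there is a finite combination $\Lambda$ of winner indicators with $\mathcal DE=0$, where $E=f-\Lambda$.

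Let $\mathsf T_l$ denote translation by $t_la_l$, for a positive integer $t_l$. Integrating $\mathcal DE=0$ gives $\prod_l(\mathsf T_l-1)E=0$ almost everywhere. As $t_1\to\infty$, label $1$ eventually wins at each of the finitely many inputs involved. Hence $\mathsf T_1E$ tends pointwise to a constant, which the other differences annihilate. This removes the first factor. Repeating the argument shows that $E$ is constant almost everywhere. Every cell indicator is therefore affine in finitely many single-input indicators.

We now use the fixed-family dichotomy of Anonymous (2027, Theorem A.1 and Proposition A.3). It concerns a finite input family containing the targets, with exact marginals. If every target-outcome indicator is almost surely affine in the family's single-input indicators, then $O(\log(1/\delta)/\rho)$ seeds queried on that family suffice. Otherwise $\Omega(\log(1/\delta)\rho^{-2})$ seeds are necessary on that family.

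For $c=1$, the first alternative applies, and Section A.3 gives the matching lower bound. For $c\ge2$, Theorem 4.1 excludes the first alternative for every finite family. $\square$

### D.3 Proof of Proposition 4.3

1. Each $W_j$ is spanned by generators of the zonotope. There is a facet with direction space $W_{d-1}$, and it is a translate of the zonotope generated by the generators in that space. Induction gives a chain with $\operatorname{lin}Q_j=W_j$ for all $j$. Hence $R=1$. Cubes and permutohedra are simple zonotopes.

2. The line $W_1$ is an edge direction. A chain through that edge has payoff $1$ at $j=1$ and at most $d/2$ elsewhere. So $R\le d/2$.

   On the deformed cube, general position means that any $d$ facet normals are independent. An edge is then parallel only to the $d-1$ facets containing it. Two opposite edges share no facet, so no proper face is parallel to both. Choose targets exposing these edges. Then $W(0)$ is two-dimensional and $r_{\mathcal Q}(W(0))=d$ for every chain. Thus $R=d/2$, and Theorem 3.1 applies because the deformed cube is simple.

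3. Let $\Pi$ be the cyclic permutation matrix. The inputs $\Pi^0+\Pi^1$ and $\Pi^2+\Pi^3$ expose the edges with directions $\Pi^0-\Pi^1$ and $\Pi^2-\Pi^3$. These directions have disjoint supports, with $4n$ entries in total. Faces of the polytope are specified by zero patterns. A face parallel to both directions therefore contains the face supported on these $4n$ entries. That support is a connected bipartite graph and carries a positive doubly stochastic matrix, so its face has dimension $4n-(2n-1)=2n+1$. Hence $R\ge(2n+1)/2$, and Theorem 3.1 gives the bound. $\square$

### D.4 Proof of Proposition 4.4

For each flag in one factor, the chain used in part 2 above satisfies $r_{\mathcal Q}(W_j)\le3j/2$ for all $j$. A flag in the product interleaves flags of the two factors. Products of the corresponding faces of the two chains are nested and extend to a chain. Thus the product has $R\le3/2$. The lower bound below, together with Theorem 3.1, forces equality.

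Let $K$ and $H_T$ be given by Lemma A.1 for one factor, where $R=3/2$. For an integer $L\ge1$ and $T=2^L$, put
$$H=\sum_{i=0}^LH_{2^i}\otimes H_{2^{L-i}} .$$
Then $\int H=0$, $\|H\|_\infty\lesssim L$, and $\int_{K\times K}H\gtrsim L/T$. Its integral over any translated normal cone has magnitude $\lesssim LT^{-3/2}$.

The support bounds give $\int|H_{2^i}H_{2^j}|\lesssim2^{-\max\{i,j\}}$. The inner product of summands $i$ and $j$ therefore has magnitude $\lesssim2^{-|i-j|}/T$. It follows that $\|H\|_2^2\lesssim L/T$.

Apply Lemma A.2 to $\eta=C\rho(T/L)H$. We have
$$\|\eta\|_\infty\lesssim\rho T,\qquad\|\eta\|_2^2\lesssim\rho^2T/L,\qquad\Delta\lesssim\rho T^{-1/2}.$$
Choose $T\asymp(\log(1/\rho)/\rho)^{2/3}$. The hypotheses hold for small $\rho$, and both costs are $\lesssim\rho^{4/3}\log^{-1/3}(1/\rho)$. This proves the stated lower bound. $\square$
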